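# Multi-Message Private Computation with Nearly Full Demands: Higher Rates and Asymptotically Tight Converses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-message private computation (MM-PC), $N$ non-colluding servers store $K$ files, and a user privately retrieves $P$ messages from a public list of $M$ linear combinations of the files. Gholami et al. gave an achievable rate and determined the capacity within a factor of $2$. We study the *overhead*, the download in excess of $P$ files.

For every list we achieve the overhead $\mathbb E[B\mid B\le K-P]$, where $B$ is binomial with parameters $M-P$ and $1/N$. This strictly improves both rates of Gholami et al. when $M>K$ and $P>(K-P)(M-K+1)$. For $P=K-1$ and $M=K+t$, the overhead is $(t+1)/(t+N)$. We prove that, for fixed $N$ and $t$, this is the exact limit as $K\to\infty$ of the optimal overhead in the worst case over fields and lists, with nonlinear schemes allowed. For $P=K-1$ and any list in general position, we determine the optimal overhead of linear schemes within a factor $1+P^{-1/2}$. Finally, if the list contains all linear combinations over any finite field, $N$ is fixed and $P/K\to1$, then every scheme downloads at least $K-o(K-P)$ files.

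## I. Introduction

Private information retrieval (PIR) lets a user obtain one of $K$ files from $N$ replicated servers while hiding its index from each of them. Its capacity was found by Sun and Jafar [2]. In **private computation (PC)** [3], [4], the user wants one of $M$ linear combinations of the files. Its capacity equals that of PIR for every $M$ [3].

In **multi-message PIR (MM-PIR)**, the user wants $P$ of the files. Banawan and Ulukus [5] proved that the optimal download is $P+(K-P)/N$ files when $P\ge K/2$. Private linear transformation [6] is a related problem, in which the object to be hidden is the support of the demand.

Gholami, Wan, Jahani-Nezhad, Sun, Ji and Caire [1] introduced **MM-PC**, which contains both PC and MM-PIR. They gave a baseline rate and an improved rate, and compared them with the MM-PIR converse to obtain a gap of at most $2$. They observed that the improved rate hardly varies with $M$, and left open a converse specific to MM-PC. Repeating the PC scheme already has rate above $1/2$, so we compare schemes by a finer quantity, the download in excess of $P$ files.

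*Contributions.*

1. We give a scheme for every list (Theorem 1). It beats both rates of [1] when $M>K$ and $P>(K-P)(M-K+1)$.
2. For $P=K-1\ge2$ and lists in general position, a second scheme beats the improved rate of [1] for every $M$. The better of our two overheads is within a factor $1+P^{-1/2}$ of the optimum for linear schemes (Theorem 2).
3. We prove a converse for arbitrary schemes (Theorem 3). For $P=K-1$, fixed $M-K$ and $K\to\infty$, it shows that Theorem 1 is optimal in the worst case over fields and lists. The limit is strictly increasing in $M-K$.
4. For the list of all linear combinations, fixed $N$ and $P/K\to1$, the optimal overhead is $(1-o(1))(K-P)$, asymptotically $N$ times that of MM-PIR (Theorem 4).

We do not determine the exact capacity at finite $K$. For fixed $K-P\ge2$ and fixed $M-K\ge1$, our limiting bounds on the worst-case overhead leave a gap of at most $2$.

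Several ingredients are borrowed. Mixing new desired symbols with known undesired ones through an MDS matrix comes from [5]. Our exterior products are related to the sign rules of [1], [3], [7], and the two-term queries of the second scheme come from [3]. Redundant answers are compressed by generic linear combinations as in [1], [8]. Theorems 3 and 4 use the conditionally independent copies of Zhang and Yeung [9]. They also use an entropy form of the merger bound of Dvir, Kopparty, Saraf and Sudan [10], obtained by a tensor-power argument as in Green and Ruzsa [11].

**Notation:** We write $[a]=\{1,\dots,a\}$. Entropies are in base $q$, and $c_q=\log_q(2e)<2.5$. The $b$-th exterior power of a vector space is denoted by $\Lambda^b$.

## II. Problem Setting

We use the model of [1]. Each of $N\ge2$ servers stores a uniformly random matrix $X\in\mathbb F_q^{K\times L}$, whose rows are the files. A public *list* $v_1,\dots,v_M$ spanning $\mathbb F_q^K$ defines the messages $W_i=v_i^TX$. The list is in *general position* if any $K$ of its vectors are linearly independent.

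A *demand* is a set $\mathcal I\subset[M]$ of size $P$ whose vectors are linearly independent, where $1\le P<K$. Throughout,
$$r=K-P,\qquad t=M-K,\qquad m=M-P=r+t .$$

The user sends queries $Q_1,\dots,Q_N$ that are jointly independent of $X$. Server $n$ returns $A_n$, a function of $(Q_n,X)$ whose length is determined by $Q_n$. With $A=(A_1,\dots,A_N)$, the requirements are:

- *Decodability:* $H(W_{\mathcal I}\mid A,Q_1,\dots,Q_N)=o(L)$ for every demand.
- *Privacy:* for each $n$, the law of $(Q_n,A_n,X)$ is the same for all demands.

A scheme is *linear* if each answer is $\mathbb F_q$-linear in $X$ for every value of the query.

If $D$ is the expected number of downloaded symbols, the rate and the overhead are
$$R=\frac{PL}{D}=\frac{P}{P+\sigma},\qquad \sigma=\frac DL-P .$$
Let $\sigma^\star$ be the infimum of the achievable overheads for a given list. Let $\sigma^{\max}$ be the supremum of $\sigma^\star$ over all finite fields and all lists with the given $N,K,M,P$. A guarantee that depends only on these four numbers, such as those of [1], cannot go below $\sigma^{\max}$.

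The linear relations among the messages are generated by $\sum_i h_iW_i=0$ for some vectors $h_1,\dots,h_M$ spanning $\mathbb F_q^t$. We call these the *parity-check columns* of the list.

## III. Main Results

We first recall the known bounds. The baseline rate [1, Theorem 1] is
$$R_1=\max\left\{\frac{N-1}{N}\cdot\frac{1+(P-1)N^{1-M}}{1-N^{-K}},\ C_{M,P}\right\},\tag{1}$$
where $C_{M,P}$ is the rate of [5] for $M$ independent messages. It equals $P/(P+m/N)$ when $P\ge m$. The improved rate [1, Theorem 3] is $R_2=P/(P+\sigma_G)$, where
$$\sigma_G=\frac{\sum_{i=1}^{m+1}\alpha_i\left(\binom mi-\binom ti\right)}{\sum_{i=1}^{m+1}\alpha_i\binom m{i-1}}.\tag{2}$$
Here $\alpha_{m+1}=(N-1)^m$, $\alpha_i=0$ for $i>m+1$, and $(N-1)\alpha_i=\sum_{j=1}^P\binom Pj\alpha_{i+j}$ for $i\le m$. Every list contains $K$ independent messages, so [5] gives
$$\sigma^\star\ge r/N\qquad\text{when }P\ge r.\tag{3}$$

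**Theorem 1 (New scheme).** *For every field and every list, the overhead*
$$\sigma_1=\frac{\sum_{b=0}^{r}b\binom mb(N-1)^{r-b}}{\sum_{b=0}^{r}\binom mb(N-1)^{r-b}}\tag{4}$$
*is achievable by a linear scheme with zero error.*

The scheme is given in Section V and analyzed in Appendix A. Equivalently, $\sigma_1=\mathbb E[B\mid B\le r]$ for $B\sim\mathrm{Bin}(m,1/N)$, so $\sigma_1\le\min\{r,m/N\}$. For $M=K\le2P$ it meets (3). For $P=K-1$ it equals $\Phi(m)$, where
$$\Phi(\mu)=\frac{\mu}{\mu+N-1}.$$

**Theorem 2 (Linear schemes for $P=K-1$).** *Let $P=K-1$ and let the list be in general position. The infimum $\sigma_{\rm lin}$ of the overheads of linear schemes satisfies*
$$\Phi\!\left(\frac{Pm}{M}\right)\le\sigma_{\rm lin}\le\Phi\!\left(\min\left\{m,\frac{P(m+1)}{M}\right\}\right).$$
*The two bounds differ by a factor of at most $1+P^{-1/2}$.*

The proof is in Appendix C.

**Corollary 1 (Comparison with [1]).**

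*(a) If $t\ge1$ and $P>r(t+1)$, the rate of Theorem 1 is strictly larger than both $R_1$ and $R_2$.*

*(b) If $P=K-1\ge2$ and the list is in general position, the rate achieved in Theorem 2 is strictly larger than $R_2$.*

Table I gives some values. Its first row has the parameters of the worked example in [1].

**Table I.** Rates for $N=2$. The rows using Theorem 2 assume general position.

| $(K,M,P)$ | $\max\{R_1,R_2\}$ | This paper | Upper bound from (3) |
|---|---|---|---|
| $(3,5,2)$ | 0.739 | 0.765 (Theorem 2) | 0.800 |
| $(4,5,3)$ | 0.792 | 0.818 (Theorem 1) | 0.857 |
| $(7,8,5)$ | 0.769 | 0.795 (Theorem 1) | 0.833 |
| $(7,8,6)$ | 0.871 | 0.900 (Theorem 1) | 0.923 |
| $(7,10,6)$ | 0.871 | 0.889 (Theorem 2) | 0.923 |

The remaining results hold for all schemes, linear or not.

**Theorem 3 (Converse for lists with few relations).** *Fix $N$, $q$ and $t\ge r\ge1$. Write $t=t_1+\dots+t_r$ with $t_j\in\{\lfloor t/r\rfloor,\lceil t/r\rceil\}$. For every $\epsilon>0$ there is an $n_0$, independent of $K$, with the following property. If every one-dimensional subspace of $\mathbb F_q^t$ contains at least $n_0$ nonzero parity-check columns of the list, counted with repetition, then*
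$$\sigma^\star\ge\sum_{j=1}^r\frac{t_j+1}{t_j+N}-(t-r)c_q-\epsilon .$$

The proof is in Appendix D.

**Corollary 2 (Limiting worst-case overhead).** *Fix $N$ and $t\ge1$, and let $M=K+t$.*

*(a) For $P=K-1$,*
$$\lim_{K\to\infty}\sigma^{\max}=\sigma_1=\frac{t+1}{t+N}.$$
*For the list consisting of the $K$ files and their sum, over any fixed field, $\sigma^\star\to2/(N+1)$.*

*(b) For every fixed $r\ge1$ and $P=K-r$, we have $\liminf_{K\to\infty}\sigma^{\max}\ge\sigma_1/2$.*

Both corollaries are proved in Appendix F.

**Remark 1.** In the setting of part (a), the bound (3) is $1/N$, while $\liminf\sigma_G\ge1$ by (16) below. Corollary 2 closes this gap. Part (b) concerns the overhead, on which a factor of $2$ in the rate gives no multiplicative control.

**Theorem 4 (Converse for the complete list).** *Let $q$ be any prime power and $P\ge r$. Suppose the list contains a nonzero multiple of every nonzero vector of $\mathbb F_q^K$. Then*
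$$r-\frac{(N-1)(2r+c_q)}{2N-1+\ln(P/r)}\le\sigma^\star\le r .$$
*In particular, if $N$ is fixed and $P/K\to1$, then $\sigma^\star=(1-o(1))(K-P)$, uniformly in $q$.*

The proof is in Appendix E.

**Remark 2.** The lower bound exceeds (3) exactly when $\ln(P/r)>1+Nc_q/r$. Thus, for fixed $N$, the capacity stays bounded away from that of MM-PIR when $K\to\infty$ and $P/K$ tends to a limit in $(e/(e+1),1)$.

## IV. The New MM-PC Scheme Through an Example

Let $N=2$, $K=4$, $M=5$ and $P=3$, with $W_5=W_1+W_2+W_3+W_4$. We work over an extension field $\mathbb F$ containing distinct public elements $x_1,\dots,x_5$. Each message has $L=6$ symbols of $\mathbb F$. Suppose $\mathcal I=\{1,2,3\}$.

**Step 1: Query Structure.** A query consists of two vectors $y_1,y_2\in\mathbb F^6$ and a quadratic polynomial $p(x)$ with coefficients in $\mathbb F^6$. The server returns the eight symbols of $Xy_1$ and $Xy_2$. It also multiplies the five symbols $W_i\,p(x_i)$ by a public $3\times5$ MDS matrix and returns the three results.

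**Step 2: Index Assignment.** The user draws a uniformly random basis $f_1,\dots,f_6$ of $\mathbb F^6$ and forms the following queries.

| Server | $y_1,y_2$ | $p(x_4)$ | $p(x_5)$ | Leading coefficient of $p$ |
|---|---|---|---|---|
| 1 | $f_1,f_2$ | $f_3$ | $f_4$ | $f_5$ |
| 2 | $f_3,f_4$ | $f_1$ | $f_2$ | $f_6$ |

For another demand, the points of its two undesired messages replace $x_4$ and $x_5$. In every case, $y_1,y_2$ and the three coefficients of $p$ form a uniformly random linearly independent tuple. The scheme is therefore private.

**Step 3: Decoding.** The user knows $Xf_1,\dots,Xf_4$. It cancels $W_4\,p(x_4)$ and $W_5\,p(x_5)$ from each answer and solves for $W_i\,p(x_i)$, $i\in\mathcal I$. The vector $p(x_i)$ contains $f_5$ (server 1) or $f_6$ (server 2) with coefficient $(x_i-x_4)(x_i-x_5)\ne0$. Hence all six symbols of $W_i$ are recovered.

**Remark 3 (Rate calculation).** The user obtains 18 desired symbols from 22 downloaded ones. The overhead is $2/3$, whereas (2) gives $15/19$.

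## V. The New MM-PC Scheme: The General Case

Set
$$L=N\sum_{b=0}^r\binom mb(N-1)^{r-b},\qquad D=PL+N\sum_{b=0}^rb\binom mb(N-1)^{r-b},\tag{5}$$
and $d=D/N$, which is an integer. In this section and Appendix A, symbols belong to an extension $\mathbb F$ of $\mathbb F_q$ with $|\mathbb F|>D\binom MP$. Grouping symbols in this way changes neither the list nor the rate.

A tensor $v\otimes y\in\mathbb F^K\otimes\mathbb F^L$ stands for the linear form $v^TXy$. Linear maps of $\mathbb F^L$ act on the second factor.

**Step 1: Index Space.** Fix Vandermonde vectors $\ell_1,\dots,\ell_M\in\mathbb F^{m+1}$, any $m+1$ of which are independent. Let $\mathcal O$ be a vector space of dimension $\binom mr$, and define
$$\mathcal L=\mathcal O\oplus\bigoplus_{b=0}^r\left(\Lambda^b\mathbb F^{m+1}\right)^{\oplus(N-1)^{r+1-b}}.$$
Step 3 shows that $\dim\mathcal L=L$. We identify $\mathcal L$ with $\mathbb F^L$.

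**Step 2: Query Structure.** For $i\in[M]$, put
$$E_i=\mathcal O\oplus\bigoplus_{b=1}^r\left(\ell_i\wedge\Lambda^{b-1}\mathbb F^{m+1}\right)^{\oplus(N-1)^{r+1-b}}\subseteq\mathcal L,$$
and let $\mathcal A=\sum_{i=1}^Mv_i\otimes E_i$. These spaces do not depend on the demand.

**Step 3: Index Assignment.** Given $\mathcal I$, let $\mathcal T=[M]\setminus\mathcal I$. Complete $(\ell_i)_{i\in\mathcal T}$ to a basis by a vector $\ell_0$. For $J\subseteq\mathcal T$, let $\ell_J$ be the exterior product of the $\ell_i$, $i\in J$, in increasing order. Split $\mathcal L$ into the following blocks.

- For $|J|<r$, let $\mathcal L'_J$ be spanned by the $(N-1)^{r-|J|}$ copies of $\ell_0\wedge\ell_J$. Let $\mathcal L_J$ be spanned by $\mathcal L'_J$ and the $(N-1)^{r+1-|J|}$ copies of $\ell_J$.
- Let $\mathcal L'_*=\mathcal O$. Let $\mathcal L_*$ be spanned by $\mathcal O$ and the $N-1$ copies of each $\ell_J$ with $|J|=r$.

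Every basis monomial occurs in exactly one block, so
$$\mathcal L=\mathcal L_*\oplus\bigoplus_{|J|<r}\mathcal L_J,\qquad\dim\mathcal L_*=N\binom mr,\qquad\dim\mathcal L_J=N(N-1)^{r-|J|}.\tag{6}$$
Each block has $N$ times the dimension of its primed subspace. Hence there is an automorphism $g=g_{\mathcal I}$ of $\mathcal L$, with $g^N=1$, such that each block is the direct sum of the images of its primed subspace under $g,g^2,\dots,g^N$. In particular, $g$ preserves every block. Fix one such map for each demand.

**Lemma 1.** *Let $U=\mathrm{span}\{v_i:i\in\mathcal I\}$. The space $\sum_{n=1}^Ng^n\mathcal A$ contains $U\otimes\mathcal L$ and has dimension at most $D$.*

**Step 4: Reducing Download.** Fix, publicly, the tensors provided by the next lemma.

**Lemma 2.** *There are $a_{n,j}\in\mathcal A$, for $n\in[N]$ and $j\in[d]$, such that for every demand the tensors $g_{\mathcal I}^na_{n,j}$ span $\sum_ng_{\mathcal I}^n\mathcal A$.*

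Both lemmas are proved in Appendix A.

**Step 5: Randomization.** The user draws $\Pi$ uniformly from $\mathrm{GL}(\mathcal L)$ and sends $Q_n=\Pi g^n$ to server $n$. The server evaluates the $d$ forms $Q_na_{n,j}$ on $X$ and returns their values.

**Decodability and rate.** By Lemmas 1 and 2, the span of the downloaded forms contains $\Pi(U\otimes\mathcal L)=U\otimes\mathcal L$. Thus $W_{\mathcal I}$ is recovered without error. The download is $Nd=D$, and (5) gives (4).

**Privacy.** For every demand, $Q_n$ is uniform on $\mathrm{GL}(\mathcal L)$ and independent of $X$. The map from $(Q_n,X)$ to $A_n$ does not depend on the demand. This proves Theorem 1.

## VI. Conclusion

For $P=K-1$ and a fixed number $t$ of dependent messages, the worst-case overhead of MM-PC tends to $(t+1)/(t+N)$ as $K$ grows, and Theorem 1 achieves this value for every $K$. For the complete list, with $N$ fixed and $P/K\to1$, the overhead is asymptotically that of downloading the whole database.

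Both converses converge slowly and do not settle small instances. It remains open whether (4) is the limiting worst-case overhead for $K-P\ge2$. We also make no claim that Theorem 1 improves on [1] for long lists and small demands.

## Appendix A: Proof of Decodability and Rate Calculation

*Proof of Lemma 1.* Let $u\in\mathcal I$. Since $\ell_u$ is independent of $(\ell_i)_{i\in\mathcal T}$, we have
$$\ell_u=\gamma_0\ell_0+\sum_{i\in\mathcal T}\gamma_i\ell_i,\qquad\gamma_0\ne0 .$$
The space $\hat E=\sum_ng^nE_u$ is $g$-invariant, so it contains a block whenever it contains that block's primed subspace. It contains $\mathcal O$, and hence $\mathcal L_*$.

Now use downward induction on $|J|<r$. Each copy of $\ell_u\wedge\ell_J$ lies in $E_u$. It equals $\gamma_0\,\ell_0\wedge\ell_J$ plus a combination of monomials $\ell_{J\cup\{i\}}$ with $i\notin J$, which lie in blocks already contained in $\hat E$. Thus $\mathcal L'_J\subseteq\hat E$, and so $\mathcal L_J\subseteq\hat E$. Therefore $\hat E=\mathcal L$, which proves the first claim.

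For $i\in\mathcal T$, the space $E_i$ is spanned by $\mathcal O$ and the monomials containing $\ell_i$. It therefore lies in the $g$-invariant space $\mathcal L_*+\sum_{J\ni i}\mathcal L_J$. Consequently,
$$\sum_ng^n\mathcal A\subseteq U\otimes\mathcal L+\mathbb F^K\otimes\mathcal L_*+\sum_{|J|<r}\mathrm{span}\{v_i:i\in J\}\otimes\mathcal L_J .$$
The right side has dimension at most $PL+r\dim\mathcal L_*+\sum_{|J|<r}|J|\dim\mathcal L_J$. By (5) and (6), this is $D$. ∎

*Proof of Lemma 2.* Fix a demand, and put $f(\mathcal N)=\dim\sum_{n\in\mathcal N}g^n\mathcal A$ for $\mathcal N\subseteq[N]$. This function is invariant under cyclic shifts. The $N$ shifts of $\mathcal N$ cover each index $|\mathcal N|$ times, so Shearer's inequality gives
$$f(\mathcal N)\ge\frac{|\mathcal N|}{N}f([N]).$$

By the defect form of Rado's theorem [12], the largest dimension spanned by choosing $d$ vectors from each $g^n\mathcal A$ is
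$$\min_{\mathcal N\subseteq[N]}\{f(\mathcal N)+d(N-|\mathcal N|)\}.$$
Lemma 1 gives $d\ge f([N])/N$, so this minimum equals $f([N])$.

Hence the matrix with rows $g^na_{n,j}$ has a minor of order $f([N])$ that is a nonzero polynomial, of degree at most $D$, in the coordinates of the $a_{n,j}\in\mathcal A$. The product of these polynomials over all demands has degree less than $|\mathbb F|$. It is therefore nonzero at some point. ∎

## Appendix B: Tools for the Converses

The first lemma adapts [10, Sections 4 and 5] by the method of [11, Section 6]. We include the proof to obtain the constant.

**Lemma 3.** *Let $\mathbb K$ be a field with $\nu$ elements. Let $Y$ be uniform on $\mathbb K^n$, and let $Z\in\mathbb K^n$ have any joint law with $Y$. Then*
$$\frac1{\nu-1}\sum_{\tau\in\mathbb K\setminus\{0\}}H(Y+\tau Z)\ge n\log_q\nu-nc_q .$$

*Proof.* We start with a statement about sets. Let $\mathcal J$ be a set of $j$ nonzero elements of $\mathbb K$, and let $\mathcal K\subseteq\mathbb K^n$. Suppose that at least $(\nu-1)\nu^{n-1}$ points $y$ admit a $z$ with $y+\tau z\in\mathcal K$ for all $\tau\in\mathcal J$. We claim that $|\mathcal K|\ge(j/2)^n$.

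If not, then $|\mathcal K|\binom{2\ell+n-1}{n}<\binom{j\ell-1+n}{n}$ for large $\ell$. By counting coefficients, some nonzero polynomial $f$ of degree less than $j\ell$ vanishes with multiplicity at least $2\ell$ on $\mathcal K$.

Restrict a Hasse derivative of $f$ of order less than $\ell$ to $\tau\mapsto y+\tau z$. The restriction has degree less than $j\ell$ and has $j$ roots of multiplicity greater than $\ell$, so it is zero. Thus $f$ has multiplicity at least $\ell$ at each such $y$. The multiplicities of a nonzero polynomial on $\mathbb K^n$ sum to at most $\nu^{n-1}\deg f$ [10, Lemma 8]. Hence $\deg f\ge\ell(\nu-1)\ge j\ell$, a contradiction.

Now take $s$ independent copies $(Y^s,Z^s)$ of $(Y,Z)$. For each $\tau$, choose a typical set for $Y^s+\tau Z^s$ of size at most $q^{sH(Y+\tau Z)+o(s)}$ and probability $1-o(1)$. Let $\mathcal K$ be the union of these sets over $\tau\in\mathcal J$. Since $Y^s$ is uniform, the claim applies in dimension $ns$ for large $s$. Letting $s\to\infty$ gives
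$$\max_{\tau\in\mathcal J}H(Y+\tau Z)\ge n\log_q(j/2).$$
So the $j$-th smallest of the $\nu-1$ entropies is at least $n\log_q(j/2)$. Average over $j$ and use $(\nu-1)!\ge(\nu/e)^{\nu-1}$. ∎

**Conventions.** In the rest of the paper, the demand is selected by auxiliary random choices that are independent of $X$. Every entropy is divided by $L$ and conditioned on these choices and on all queries. All other parameters stay bounded as $L\to\infty$, so we omit the $o(1)$ terms that come from decodability. With $\iota=H(A\mid W_{\mathcal I})$, we have
$$H(A)=P+\iota,\qquad\text{and hence}\qquad\sigma\ge\iota.\tag{7}$$

**Use of privacy.** Given $Q_n$, the pair $(X,A_n)$ is independent of the other queries. For fixed functions $F,F'$ of $X$, the entropy $H(F\mid F',A_n)$ is therefore the same for all demands. This gives the following rule.

> **(P)** If the functions $F,F'$ are selected by the auxiliary choices, then $H(F\mid F',A_n)$ depends only on the law of the selected pair of functions. It does not depend on how that pair is coupled with the demand.

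**Copies.** Let $V$ be a linear combination of the files, and put $\zeta=H(V\mid A,W_{\mathcal I})$. Let $Z=(Z_1,\dots,Z_k)$ consist of independent samples from the conditional law of $V$ given $A$, $W_{\mathcal I}$, the queries and the auxiliary choices. Then $H(Z\mid A,W_{\mathcal I})=k\zeta$. Moreover, any single $Z_u$ can be replaced by $V$ in an entropy whose other arguments are functions of $(A,W_{\mathcal I})$.

**Lemma 4.** *Let $Y=(Y_1,\dots,Y_k)$ and $C$ be functions of $W_{\mathcal I}$, with $Y$ uniform on $(\mathbb F_q^L)^k$ and independent of $C$. Let $\tilde Y=Y+TZ$, where $T\in\mathrm{GL}_k(\mathbb F_q)$ is determined by the auxiliary choices. Put $\Delta=k-H(\tilde Y\mid C)$. Then*
$$\sum_nH(\tilde Y\mid A_n,C)\ge\sum_nH(Y\mid A_n,C)+k\zeta-(N-1)\big(\Delta+H(A\mid Y,C)\big),\tag{8}$$
$$(N-1)\Delta\le\sum_nH(A_n,Z\mid C)-k-Nk\zeta.\tag{9}$$

*Proof.* For any random variable $B$, the chain rule gives
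$$H(\tilde Y\mid B,C)-H(Y\mid B,C)=H(B\mid\tilde Y,C)-H(B\mid Y,C)-\Delta .$$
Add this identity for $B=A_1,\dots,A_N$ and subtract it for $B=A$. Then (8) follows from
$$\sum_nH(A_n\mid\tilde Y,C)\ge H(A\mid\tilde Y,C),\qquad H(A_n\mid Y,C)\le H(A\mid Y,C),$$
together with $H(Y\mid A,C)=0$ and $H(\tilde Y\mid A,C)\ge H(Z\mid A,W_{\mathcal I})=k\zeta$.

For (9), we have $H(\tilde Y\mid C)\ge H(Y\mid Z,C)$, so
$$\Delta\le I(Y;Z\mid C)\le H(Z\mid C)-k\zeta .$$
The inequality $H(A\mid Z,C)\le\sum_nH(A_n\mid Z,C)$ can be rewritten as
$$(N-1)H(Z\mid C)\le\sum_nH(A_n,Z\mid C)-H(A,Z\mid C).$$
Finally, $H(A,Z\mid C)=H(A\mid C)+H(Z\mid A,C)\ge k+k\zeta$. These three bounds give (9). ∎

## Appendix C: Proof of Theorem 2

### A. Achievability

Theorem 1 achieves $\Phi(m)$, so it remains to achieve $\Phi(P(m+1)/M)$. For a large integer $s$, put
$$\alpha=P(m+1)s,\qquad\beta=(N-1)s,\qquad L=N(\alpha+M\beta).$$
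For each $i$, fix public vectors $y_{i,1},\dots,y_{i,P}$ that complete $v_i$ to a basis. There are two kinds of requests.

- A *plain request* is a vector $f\in\mathbb F_q^L$. Its answer is $Xf$, which has $K$ symbols.
- An *$i$-request* is a linear map $\psi:\mathbb F_q^K\to\mathbb F_q^L$. Its answer consists of the $P$ symbols
$$y^TX\psi(v_i)-W_i\,\psi(y),\qquad y=y_{i,1},\dots,y_{i,P}.\tag{10}$$

The expression (10) is linear in $y$ and vanishes at $y=v_i$, so the user learns it for every $y$.

Each server receives $\alpha$ plain requests and, for each $i\in[M]$, $\beta$ $i$-requests. The $N\alpha$ plain vectors are independent and uniform. A *borrowed* vector is a plain vector sent to another server, and a *fresh* vector is a new independent uniform one. The maps are defined on bases as follows.

- For $i\notin\mathcal I$, the values $\psi(v_u)$, $u\in\mathcal I$, are borrowed, and $\psi(v_i)$ is fresh. These arguments form a basis by general position.
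- For $i\in\mathcal I$, the value $\psi(v_i)$ is borrowed, and the $P$ values $\psi(y_{i,p})$ are fresh.

A server needs $\beta(mP+P)=(N-1)\alpha$ borrowed vectors, so we use each plain vector of the other servers exactly once. Its vectors and maps are then independent and uniform for every demand. This proves privacy.

The user knows $Xf$ for every plain vector $f$. By (10), an $i$-request with $i\notin\mathcal I$ reveals every desired message at one fresh vector. An $i$-request with $i\in\mathcal I$ reveals $W_i$ at $P$ fresh vectors. Each desired message is thus known at $N\alpha+N\beta(m+P)=L$ independent uniform vectors.

The kernel of a uniform $L\times L$ matrix has expected size less than $2$, and hence expected dimension at most $1$. The remaining uncertainty about $W_{\mathcal I}$ is therefore at most $P$ symbols, which is $o(L)$. The download is $N(K\alpha+PM\beta)=PL+N\alpha$, so the overhead is $\alpha/(\alpha+M\beta)=\Phi(P(m+1)/M)$.

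### B. Converse for Linear Schemes

Let $\mathcal A_n\subseteq\mathbb F_q^K\otimes\mathbb F_q^L$ be the span of the forms returned by server $n$. By privacy, its law does not depend on the demand. Write $\|\cdot\|$ for the expected dimension divided by $L$, under a uniformly random demand.

Let $U=\mathrm{span}\{v_i:i\in\mathcal I\}$. Let $E$ be the image of $\sum_n\mathcal A_n$ in $(\mathbb F_q^K/U)\otimes\mathbb F_q^L\cong\mathbb F_q^L$, so that $\|E\|=\iota$. Each $\mathcal A_n\cap(U\otimes\mathbb F_q^L)$ has codimension at most $\dim E$ in $\mathcal A_n$. By (7), the sum $\mathcal G$ of these intersections satisfies $\|\mathcal G\|\ge P-(N-1)\iota$.

For $|S|=P-1$ and $i\notin S$, define
$$E_n(S,i)=\big\{y:\ v_i\otimes y\in\mathcal A_n+\mathrm{span}\{v_j:j\in S\}\otimes\mathbb F_q^L\big\}.$$
Then $\mathcal G\subseteq\bigoplus_{u\in\mathcal I}v_u\otimes\sum_nE_n(\mathcal I\setminus\{u\},u)$. For a uniform $u\in\mathcal I$, it follows that
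$$\Big\|\sum_nE_n(\mathcal I\setminus\{u\},u)\Big\|\ge1-\gamma,\qquad\gamma=\frac{(N-1)\iota}{P}.\tag{11}$$

Choose $S$ uniformly, and let $i_1,\dots,i_{m+1}$ be a uniform ordering of its complement. Put
$$f(j)=\sum_n\|E_n(S,i_1)+\dots+E_n(S,i_j)\|.$$
By privacy, $f(j)$ may be evaluated under any of the demands $S\cup\{i_p\}$. Under that demand, general position gives $E_n(S,i)\subseteq E$ for every $i\notin S\cup\{i_p\}$.

Taking $p=1$, (11) gives $f(1)\ge1-\gamma$. For $j\ge2$, take $p=j$ in both $f(j)$ and $f(j-1)$ to get
$$f(j)-f(j-1)\ge\sum_n\|(E_n(S,i_j)+E)/E\|\ge1-\gamma-\iota .$$
Taking $p=m+1$ gives $f(m)\le N\iota$. Hence $N\iota\ge m(1-\gamma)-(m-1)\iota$, which rearranges to $\iota\ge\Phi(Pm/M)$.

Finally, $\Phi(\lambda\mu)\le\lambda\Phi(\mu)$ for $\lambda\ge1$. The ratio of the two bounds is therefore at most $1+\min\{m/P,1/m\}\le1+P^{-1/2}$. ∎

## Appendix D: Proof of Theorem 3

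Call $h_i$ the *type* of message $i$. Fix an integer $\kappa\ge2$. Rescaling messages does not change the problem. Taking $n_0=(q-1)(t+1)\kappa^\kappa$, we may therefore assume that every nonzero vector is the type of at least $(t+1)\kappa^\kappa$ messages. The constants in $O(\cdot)$ below depend only on $N,q,t$.

**Step 1: Choosing a Scale.** Order the messages of each nonzero type independently and uniformly at random. Let $C_a$ consist of all messages except the first $a$ of each nonzero type. Define
$$\eta(a)=\sum_nH(W_u\mid A_n,C_a),$$
where $u$ is the first message of a uniformly random nonzero type. By (P), this does not depend on the demand, and any of the first $a$ messages of that type gives the same value.

The function $\eta$ is nondecreasing and takes values in $[0,N]$. So some $a=(t+1)\kappa^i$, with $0\le i<\kappa$, satisfies $\eta(\kappa a)-\eta(a)\le N/\kappa$. Put
$$b=\kappa a,\qquad k=b-a,\qquad\eta=\eta(b).$$
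Both $a/k$ and $t/k$ are $O(1/\kappa)$.

**Step 2: Choosing the Demand.** Independently of the orderings, draw a uniformly random ordered basis of $\mathbb F_q^t$. Cut it into groups of sizes $t_1,\dots,t_r$.

For a group $z_1,\dots,z_s$, set $w_1=1$ and draw $w_2,\dots,w_{s+1}$ independently and uniformly from $\mathbb F_q\setminus\{0\}$. Define $z_{s+1}$ by $\sum_{\ell=1}^{s+1}w_\ell z_\ell=0$. Each $z_\ell$ is uniform over the nonzero vectors. Let $i_\ell$ be the $\ell$-th message of type $z_\ell$.

Over all groups, this selects $t+r=m$ distinct messages. Their columns span $\mathbb F_q^t$, so the remaining messages are independent and form a demand $\mathcal I$. All messages in $C_a$ are demanded, because $s+1\le a$.

Expand the parity checks in the chosen basis. Within a group, they show that $W_{i_\ell}-w_\ell w_{s+1}^{-1}W_{i_{s+1}}$ is a function of $W_{\mathcal I}$ for each $\ell\le s$. With $V=W_{i_1}$, it follows that $W_{i_\ell}-w_\ell V$ is a function of $W_{\mathcal I}$ for each $\ell\le s+1$.

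Thus $W_{\mathcal I}$ and the variables $V_1,\dots,V_r$ of the $r$ groups determine $X$, and
$$\iota=r-H(V_1,\dots,V_r\mid A,W_{\mathcal I})\ge\sum_{j=1}^r\big(1-H(V_j\mid A,W_{\mathcal I})\big).\tag{12}$$

Fix one group, and let $\zeta=H(V\mid A,W_{\mathcal I})$. Write $S_\ell=(W_{i_p}-w_pV)_{2\le p\le\ell}$. This is a function of $W_{\mathcal I}$ with entropy at most $t$. Put
$$\phi_\ell=\sum_nH(W_{i_\ell}-w_\ell V\mid A_n,C_b,S_{\ell-1}),\qquad\xi=\sum_nH(V\mid A_n,C_b,S_{s+1}).$$
The chain rule and (P) give
$$\xi+\sum_{\ell=2}^{s+1}\phi_\ell=\sum_nH(W_{i_1},\dots,W_{i_{s+1}}\mid A_n,C_b)\le(s+1)\eta.\tag{13}$$

**Step 3: Exchanging an Undesired Message for a Desired One.** Fix $2\le\ell\le s+1$. Let $Y$ consist of the messages of type $z_\ell$ in positions $a+1,\dots,b$. Let $C$ be $C_a$ with $Y$ removed. Then $C_b\subseteq C$, the block $Y$ is uniform and independent of $C$, and $H(A\mid Y,C)\le q^ta$.

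Let $G=\sum_nH(Y\mid A_n,C)$. Expand $G$ by the chain rule. In the term of a message $u$, condition also on the rest of $C_a$ and on the first message of type $z_\ell$. Exchanging $u$ with that first message shows, by (P), that the term becomes $\eta(a)$. Hence
$$G\ge k\eta(a)\ge k(\eta-N/\kappa).$$

Let $Z$ consist of $k$ copies of $V$, indexed by the messages in $Y$, and put $\tilde Y=Y-\tau Z$. For $\ell\le s$, let $\tau$ be a new uniform element of $\mathbb F_q\setminus\{0\}$. For $\ell=s+1$, let $\tau=w_{s+1}$. For every message $u$ in $Y$,
$$\sum_nH(W_u-\tau Z_u\mid A_n,C_b,S_{\ell-1})=\sum_nH(W_u-\tau V\mid A_n,C_b,S_{\ell-1})=\phi_\ell .$$

The first equality replaces one copy by $V$. The second is an instance of (P), for two reasons. Exchanging the positions of $u$ and $i_\ell$ preserves the law of the orderings and fixes $C_b,i_1,\dots,i_{\ell-1}$. Also, for $\ell\le s$, the coefficient $w_\ell$ is uniform and independent of $z_1,\dots,z_\ell$, of $w_1,\dots,w_{\ell-1}$ and of the orderings, so $\tau$ can take its place.

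It follows that $\sum_nH(\tilde Y\mid A_n,C)\le k\phi_\ell+Nt$. With $\Delta_\ell=k-H(\tilde Y\mid C)$, inequality (8) gives
$$\phi_\ell\ge\eta+\zeta-(N-1)\frac{\Delta_\ell}{k}-O(1/\kappa).\tag{14}$$

**Step 4: Bounding $\Delta_\ell$.** For $\ell\le s$, apply Lemma 3 over $\mathbb F_q$ in dimension $kL$, conditionally on $C$, the queries and all auxiliary choices except $\tau$. This gives $\Delta_\ell\le kc_q$.

For $\ell=s+1$, we use (9) instead. Replacing copies by $V$ gives
$$\sum_nH(Z\mid A_n,C)\le k\xi+Nt .$$
Moreover,
$$\sum_nH(A_n\mid C)=Nk-G+\sum_nH(A_n\mid Y,C)\le Nk-G+Nq^ta .$$
Therefore
$$(N-1)\frac{\Delta_{s+1}}{k}\le\xi+N-1-\eta-N\zeta+O(1/\kappa).$$

Insert these bounds into (14), sum over $\ell$, and compare with (13). The terms in $\xi$ and $\eta$ cancel, leaving
$$(s+N)\zeta\le(N-1)\big(1+(s-1)c_q\big)+O(1/\kappa).$$
Hence
$$1-\zeta\ge\frac{s+1}{s+N}-(s-1)c_q-O(1/\kappa).$$
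Sum over the groups, use (12) and (7), and take $\kappa$ large. ∎

## Appendix E: Proof of Theorem 4

The upper bound is attained by downloading all files.

For the lower bound, draw a uniformly random basis $b_1,\dots,b_K$ of $\mathbb F_q^K$, and put $X_j=b_j^TX$. Let the demand consist of list members proportional to $b_1,\dots,b_P$, selected by a fixed rule. Take $V=X_K$ and $\zeta=H(V\mid A,W_{\mathcal I})$. By symmetry among the last $r$ basis vectors,
$$r-\iota=H(X_{P+1},\dots,X_K\mid A,W_{\mathcal I})\le r\zeta .$$

For $0\le k\le P$, define
$$C_k=(X_{k+1},\dots,X_P),\qquad\eta_k=\sum_nH(X_K\mid A_n,C_k).$$
Then $\eta_k\ge N\zeta$. By (P), $\eta_k$ is unchanged if $X_K$ is replaced by any fixed combination of $X_1,\dots,X_K$ outside the span of $C_k$. The chain rule therefore gives
$$G_k:=\sum_nH(X_1,\dots,X_k\mid A_n,C_k)=\eta_1+\dots+\eta_k .$$
In particular, $G_r\ge rN\zeta$. By (7), we also have
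$$G_P=NP-\sum_nH(A_n)+\sum_nH(A_n\mid W_{\mathcal I})\le(N-1)(P+\iota).$$

Fix $k\in[P]$. Let $Y=(X_1,\dots,X_k)$, and let $Z$ consist of $k$ copies of $V$. Identify $(\mathbb F_q^L)^k$ with $\mathbb F_{q^k}^L$. Put $\tilde Y=Y+\tau Z$, where $\tau$ is a new uniform nonzero element of $\mathbb F_{q^k}$. Multiplication by $\tau$ acts as an invertible $k\times k$ matrix over $\mathbb F_q$. Lemma 3, applied conditionally over $\mathbb F_{q^k}$ in dimension $L$, gives
$$k-H(\tilde Y\mid C_k)\le c_q .$$

The $u$-th component of $\tau^{-1}\tilde Y$ is $Z_u$ plus a combination of $X_1,\dots,X_k$. Use subadditivity over the components, replace $Z_u$ by $X_K$ in each term, and apply (P). This yields
$$\sum_nH(\tilde Y\mid A_n,C_k)\le k\eta_k .$$
Since $H(A\mid Y,C_k)=\iota$, inequality (8) becomes
$$k\eta_k-G_k\ge k\zeta-(N-1)(\iota+c_q).\tag{15}$$

For $k\ge2$ we have
$$\frac{G_k}{k}-\frac{G_{k-1}}{k-1}=\frac{k\eta_k-G_k}{k(k-1)} .$$
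Divide (15) by $k(k-1)$ and sum over $r<k\le P$. With the bounds on $G_r$ and $G_P$, this gives
$$(N-1)\Big(1+\frac\iota P\Big)-N\zeta\ge\zeta\ln\frac Pr-(N-1)(\iota+c_q)\Big(\frac1r-\frac1P\Big).$$
Hence
$$\zeta\Big(N+\ln\frac Pr\Big)\le(N-1)\Big(1+\frac{\iota+c_q}{r}\Big).$$
Substituting $\zeta\ge(r-\iota)/r$, we obtain
$$(r-\iota)\Big(2N-1+\ln\frac Pr\Big)\le(N-1)(2r+c_q).$$
The theorem now follows from (7). ∎

## Appendix F: Proofs of Corollary 1 and Corollary 2

*Proof of Corollary 1.* Put $\lambda=(N-1)/P$. The recursion for $\alpha_i$ gives $\alpha_{i+1}\le\lambda\alpha_i$, so $\alpha_{j+1}\lambda^{-j}$ is nonincreasing for $0\le j\le m$. The function
$$\frac{\binom m{j+1}-\binom t{j+1}}{\binom mj}=\sum_{i=t}^{m-1}\frac{\binom ij}{\binom mj}$$
is also nonincreasing in $j$. Apply Chebyshev's sum inequality to these two functions with weights $\binom mj\lambda^j$. By (2),
$$\sigma_G\ge\sum_{i=t}^{m-1}(1+\lambda)^{i-m}=\frac{1-(1+\lambda)^{-r}}{\lambda}\ge\frac{r}{1+r(N-1)/P}.\tag{16}$$
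For $r=1$ this says $\sigma_G\ge\Phi(P)$. Since $P(m+1)/M<P$ when $P\ge2$, part (b) follows.

For part (a), let $p_0,\dots,p_r$ be the normalized weights in (4). They satisfy $(m-b+1)p_{b-1}=(N-1)bp_b$. Hence
$$r-\sigma_1=\sum_{b=1}^r(r-b+1)p_{b-1}=(N-1)\sum_{b=1}^r\frac{r-b+1}{m-b+1}\,bp_b\ge\frac{N-1}{t+1}\,\sigma_1 .$$
Thus $\sigma_1\le r/\big(1+(N-1)/(t+1)\big)$. When $P>r(t+1)$, this is strictly below the right side of (16).

The same hypothesis gives $P>m$, so $C_{M,P}=P/(P+m/N)\ge N/(N+1)$. Since $M\ge P+2$ and $K\ge P+1$,
$$(P-1)N^{1-M}+N^{-K}\le PN^{-P-1}\le N^{-2}.$$
This implies that the first term in (1) is at most $N/(N+1)$. So $R_1$ has overhead $m/N$. Finally, $\sigma_1<m/N$ because $r<m$. ∎

*Proof of Corollary 2.* Theorem 1 gives $\sigma^{\max}\le\sigma_1$ for every $K$.

Suppose $t\ge r$. For fixed $q$ and $n_0$ and all large $K$, there is a $t\times M$ matrix whose columns satisfy the hypothesis of Theorem 3. The columns of a generator matrix of its kernel form a list with these parity-check columns. Letting $K\to\infty$, then $\epsilon\to0$, then $q\to\infty$, we obtain
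$$\liminf_{K\to\infty}\sigma^{\max}\ge\sum_{j=1}^r\Phi(t_j+1).$$
For $r=1$, the right side equals $\sigma_1$. For the files and their sum, all parity-check columns are nonzero and $t=r=1$, so the term in $c_q$ vanishes over every field. This proves part (a).

For part (b), note that $\Phi(x)\ge\frac12\min\{1,x/N\}$. The integers $t_j+1$ sum to $m$ and differ by at most one, so they are all at most $N$ or all at least $N$. The sum above is therefore at least $\frac12\min\{r,m/N\}\ge\sigma_1/2$. If instead $t<r$, then (3) gives $\sigma^{\max}\ge r/N\ge m/(2N)\ge\sigma_1/2$ for large $K$. ∎
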